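\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}

\title{Strongly Polynomial Planning for Average Reward and Discounted MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of arithmetic operations needed to find an exactly optimal policy of a known Markov decision process (MDP). We give a deterministic algorithm whose operation count is polynomial in the numbers of states and actions alone, and whose intermediate numbers have polynomial length. It solves discounted MDPs with the discount factor as part of the input. It also solves arbitrary (multichain) average reward MDPs, for which it returns a Blackwell optimal policy. This answers the long-standing question of whether MDPs can be solved in strongly polynomial time. Earlier strongly polynomial bounds needed a restriction such as a fixed discount factor, bounded hitting times or deterministic transitions.

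The proof has two parts. First, in an MDP with $n$ states and nonnegative costs, $n-1$ rounds of shortest path computations estimate every optimal return cost within a factor $n^{2n}$. Second, a general reduction turns approximations of this quality into exact optimization. The reduction holds for any constraint matrix.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent that moves among finitely many states by choosing actions. Each action pays a reward and draws the next state from a fixed distribution. In a discounted MDP (DMDP) the agent maximizes $\E[\sum_{t\ge0}\gamma^t r_t]$ for a discount factor $\gamma<1$. In an average reward MDP (AMDP) it maximizes the long-run reward per step. This paper is about planning: the model is given, and we want an exactly optimal policy. Throughout, $n$ is the number of states and $m$ is the number of state-action pairs.

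Complexity bounds for MDPs usually contain a time scale. For a DMDP it is the horizon $(1-\gamma)^{-1}$. For an AMDP it is the worst-case mixing time $t_{mix}$, the diameter $D$, or the span $H$ of the optimal bias. Wang, Wang and Yang \cite{www} showed that $H$, the smallest of the three up to a constant, is enough: finding an $\varepsilon$-optimal policy of a weakly communicating AMDP reduces to a DMDP with horizon $O(H/\varepsilon)$. They also proved that the time scale cannot be removed when the model is learned from samples. The sample complexity is now known to be $\widetilde\Theta(mH\varepsilon^{-2})$ \cite{zc24,zc26}.

For planning, it has been open whether any such parameter is needed. The known polynomial bounds for general MDPs contain either a time scale or the bit length $L$ of the input, and neither is bounded in terms of $m$. An algorithm free of both would be \emph{strongly polynomial}. Its existence is a long-standing question \cite{ldk,ye11,postye}, and a prominent special case of the same question for linear programming.

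In this paper we answer the question positively. Every DMDP and every AMDP can be solved exactly with $\poly(m)$ arithmetic operations, on numbers of polynomial length. No assumption is made on the discount factor, the transition probabilities or the chain structure. Table~\ref{tab} compares this with earlier results. The degree of our polynomial is large, and we do not propose the algorithm for practical use.

\subsection{Related works}

MDPs are linear programs, so they can be solved in time $\poly(m,L)$ \cite{khachiyan}. For DMDPs, Ye \cite{ye05} removed the dependence on $L$ with an interior point method whose cost is logarithmic in the horizon. He later proved that policy iteration and the simplex method are strongly polynomial for fixed $\gamma$ \cite{ye11}, and these bounds were sharpened in \cite{hmz,scherrer}. For AMDPs, the analogous result assumes that every policy reaches a distinguished state in bounded expected time \cite{ag}.

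Deterministic MDPs are strongly polynomial under both criteria \cite{karp,pt,postye}. More generally, so are linear programs with at most two nonzero entries per column \cite{dknov}. The algorithms of Tardos \cite{tardos} and of Vavasis and Ye \cite{vy}, and the refinement in \cite{dnv}, depend on a condition number of the constraint matrix. For MDPs this number is unbounded, because the matrix contains the transition probabilities.

Several natural algorithms are known to fail. Policy iteration can take exponentially many steps \cite{fearnley,hdj}, and it is not polynomial even on deterministic MDPs \cite{zhongye}. MDPs also give superpolynomial lower bounds for randomized pivot rules \cite{fhz}.

We borrow several ideas. Rounding a scaled problem to polynomially many bits and calling a weakly polynomial solver goes back to Tardos \cite{tardos}. Maintaining upper bounds on unknown variables, and scaling by them, is the principle of Chubanov's method \cite{chubanov}. Our way of discarding candidates resembles the elimination algorithm of learning theory \cite{valiant}. We pass from decision to optimization by Megiddo's parametric search \cite{megiddo}, and we treat the discount factor as a symbol as in \cite{hdk}. The new ingredients, to our knowledge, are the return cost estimate and the argument that bounds the number of rescalings.

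\subsection{Approach}

We first solve an easier problem very crudely. Given nonnegative costs, we estimate the least expected cost of playing an action and then returning to its state. The inequality $H\le D$ \cite{bt} bounds differences of values by hitting times. We bound differences of values by ordinary shortest paths instead.

At a state of highest value no transition goes up. The Bellman inequality therefore bounds the drop along each transition by its cost divided by its probability. At the next highest state, an upward move can offset a large drop, but the upward move has already been bounded. We do not know the order of the states, so we compute these bounds for all states at once and repeat $n-1$ times. A cycle decomposition shows that each round loses a factor of at most $n^2$, however small the probabilities are.

To obtain exact answers, note that a number $t$ is at least the optimal gain if and only if the Bellman inequalities at level $t$ have a solution. Let $z^*\ge0$ be the vector of slacks of such a solution. If we knew the order of magnitude of each $z^*_j$, the crude estimate would give the right scale for each constraint. A linear program with polynomially many bits would then confirm feasibility.

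We learn these magnitudes by keeping upper bounds $u\ge z^*$ and a set $K$ that contains every coordinate where $u$ is nearly tight. An unsuccessful round either removes a coordinate from $K$, or makes a new coordinate nearly tight and resets $K$. In the second case we cannot tell which coordinate it is, but it stays nearly tight forever. Hence there are only $O(m^2)$ rounds.

\begin{table}[t]
\centering
\caption{Planning in DMDPs and AMDPs (exact solutions unless stated otherwise)\label{tab}}
\begin{tabular}{llll}
\toprule
Type & Method & Operations & Restriction\\
\midrule
DMDP & Linear programming \cite{khachiyan} & $\poly(m,L)$ & none\\
 & Policy iteration \cite{ye11,hmz,scherrer} & $\poly(m,\frac1{1-\gamma})$ & none\\
 & Interior point \cite{ye05} & $\poly(m,\log\frac1{1-\gamma})$ & none\\
 & Simplex \cite{postye} & $\poly(m)$ & deterministic transitions\\
 & \textbf{This work} & $\poly(m)$ & none\\
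\midrule
AMDP & Linear programming \cite{khachiyan} & $\poly(m,L)$ & none\\
 & Reduction to DMDP \cite{www} & $\poly(m,H/\varepsilon)$ & weakly communicating, $\varepsilon$-optimal\\
 & Policy iteration \cite{ag} & $\poly(m,t_{hit})$ & all policies hit one state in time $t_{hit}$\\
 & Minimum mean cycle \cite{karp} & $\poly(m)$ & deterministic transitions\\
 & \textbf{This work} & $\poly(m)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\paragraph{Markov decision process}
An MDP has a set $\cS$ of $n$ states, each with a nonempty finite set of actions. We number the state-action pairs by $i\in[m]=\{1,\dots,m\}$. Pair $i$ has a state $s_i$, a reward $r_i\in\R$ and a transition distribution $P_i$ on $\cS$. Unless stated otherwise, a policy $\pi$ is stationary and deterministic, so it uses one pair at each state. Its transition matrix and reward vector are $P_\pi$ and $r_\pi$. We call the MDP \emph{positive} if $P_i(s)>0$ for all $i$ and $s$.

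\paragraph{Discounted MDP}
For $\gamma\in[0,1)$, the value of $\pi$ is $V^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$. Some policy maximizes the value at all states simultaneously, even among history-dependent policies \cite[Sec.~6.2]{puterman}. Such a policy is called optimal, and its value is $V^*_\gamma$.

\paragraph{Average reward MDP}
The gain of $\pi$ is $\rho^\pi=\lim_{T\to\infty}\frac1T\sum_{t<T}P_\pi^tr_\pi$. A policy is \emph{Blackwell optimal} if it is optimal for all discount factors sufficiently close to $1$ \cite{blackwell}. Such a policy maximizes the gain at every state \cite[Sec.~10.1]{puterman}. We write $h^*$ for its bias and $H=\max_s h^*(s)-\min_s h^*(s)$.

\paragraph{Flows}
For a matrix $B\in\R^{n\times m}$ with $n\le m$, let
\[
\cF=\{f\in\R^m: f\ge0,\ Bf=0\}.
\]
We call the elements of $\cF$ \emph{flows}. For an MDP, column $i$ of $B$ is $e_{s_i}-P_i$. In a positive MDP, each policy $\pi$ has a unique stationary state-action distribution $f^\pi\in\cF$, which is positive exactly on the pairs used by $\pi$. Its gain is the constant $r\cdot f^\pi$. By \cite[Sec.~8.8]{puterman}, the largest gain of a policy equals
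\begin{equation}\label{eq:lp}
\rho^*=\max\{r\cdot f: f\in\cF,\ \one\cdot f=1\}.
\end{equation}

A cost vector $c\in\R^m$ is \emph{valid} if $c\cdot f\ge0$ for all flows. Thus $t\one-r$ is valid exactly when $t\ge\rho^*$. Write $z\equiv c$ if $z-c$ lies in the row space of $B$. In that case $z\cdot f=c\cdot f$ for all flows. By Farkas' lemma, $c$ is valid if and only if $z\equiv c$ for some $z\ge0$.

\paragraph{Model of computation}
An operation is an addition, subtraction, multiplication, division or comparison. An algorithm is \emph{strongly polynomial} \cite{gls} if it uses $\poly(m)$ operations and, on rational inputs of total bit length $L$, all its numbers have bit length $\poly(m,L)$. Our operation counts also hold for real inputs. We use two classical facts.
\begin{itemize}
\item After each step of Gaussian elimination, every entry is, up to sign, a quotient of two minors of the original matrix \cite{edmonds}.
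\item Feasibility of a system of rational linear inequalities can be decided in time polynomial in its bit length \cite{khachiyan}.
\end{itemize}

\paragraph{Linear algorithms}
A \emph{linear algorithm} holds two kinds of numbers. \emph{Coefficients} are computed from constants and from $B$ (or $P$) by arbitrary operations. \emph{Costs} are the entries of the input vectors and the numbers computed from them. Costs may only be added, multiplied by coefficients, and compared with zero. The algorithm may branch on any comparison. So once the outcomes of the comparisons are fixed, each cost is a linear function of the input vectors, and the coefficients do not depend on those vectors.

\paragraph{Return cost oracles}
Suppose that every coordinate is positive in some flow, as is the case in a positive MDP. For $w\ge0$, the \emph{return cost} of $i$ is
\[
R_i(w)=\min\{w\cdot f: f\in\cF,\ f_i=1\}.
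\]
For an integer $\kappa\ge1$, a \emph{$\kappa$-oracle} takes $w\ge0$ and $i$, and returns a flow $f$ with $f_i=1$ and $w\cdot f\le\kappa R_i(w)$. The oracle is \emph{linear} if it is a linear algorithm with input $w$ and the entries of its output are coefficients.

\section{Main results}

Our first result reduces exact optimization with arbitrary rewards to approximation with nonnegative costs. It depends on the approximation factor only through $\log\kappa$.

\begin{theorem}[Main Result -- Reduction from Exact to Approximate Optimization]\label{thm:red}
Let $B$ be any real matrix with a $\kappa$-oracle. Algorithm~\ref{alg:valid} decides whether $c$ is valid, using $O(m^3)$ oracle calls and $\poly(m,\log\kappa)$ further operations. If the oracle is linear and uses at most $T$ operations, then for every $r$ the maximum \eqref{eq:lp} can be computed exactly with $\poly(m,\log\kappa,T)$ operations.
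\end{theorem}

The algorithm calls the following approximate feasibility test. Its error in each coordinate is relative to a given scale, and these scales may be arbitrarily far apart or zero.

\begin{lemma}\label{lem:test}
Let $1/\eta$ be a positive integer. There is a linear algorithm $\textsc{Test}_\eta(c,b,d)$, for vectors $c,b,d\in\R^m$ with $0\le b\le d$, that uses $\poly(m,\log\frac1\eta)$ operations and has the following properties.
\begin{enumerate}
\item[(a)] If some $z\equiv c$ satisfies $b\le z\le 2d$, then it accepts.
\item[(b)] If it accepts, then some $z\equiv c$ satisfies $z\ge b-\eta d$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Deciding Validity with a $\kappa$-Oracle}\label{alg:valid}
\begin{algorithmic}[1]
\Require A matrix $B$ with a $\kappa$-oracle, and $c\in\R^m$;
\Ensure \textsc{Yes} if $c$ is valid, and \textsc{No} otherwise;
\State For each $i$, let $f^i$ be the oracle's answer to $(0,i)$ and set $u_i=c\cdot f^i$; if some $u_i<0$, output \textsc{No};
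\State Set $K=[m]$ and $\eta=1/(2m^3\kappa)$;
\For{$(m+1)^2$ rounds}
\State Set $w_j=u_j$ for $j\in K$, and $w_j=0$ for $j\notin K$;
\State For each $i$, let $f^i$ be the oracle's answer to $(w,i)$ and set $d_i=w\cdot f^i$;
\If{$c\cdot f^i>2d_i$ for some $i$}
\State For one such $i$, set $u_j\gets\min\{u_j,\ (c\cdot f^i)/f^i_j\}$ whenever $f^i_j>0$, and set $K\gets[m]$; \Comment{update}
\ElsIf{$\textsc{Test}_\eta(c,\frac{w_j}{2m}e_j,d)$ rejects for some $j\in[m]$}
\State For one such $j$, set $K\gets K\setminus\{j\}$; \Comment{removal}
\Else
\State Output \textsc{Yes} and stop;
\EndIf
\EndFor
\State Output \textsc{No}.
\end{algorithmic}
\end{algorithm}

Our second result supplies the oracle. It is the part of the argument that uses the stochastic structure of $B$.

\begin{theorem}[Main Result -- Return Cost Oracle]\label{thm:oracle}
In a positive MDP, for every $w\ge0$, Algorithm~\ref{alg:est} uses $O(mn^2+n^4)$ operations and its output satisfies
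\[
R_i(w)\le w^{(n-1)}_i\le n^{2(n-1)}R_i(w)\qquad\text{for all } i.
\]
Moreover, every positive MDP has a linear $\kappa$-oracle with $\kappa=n^{2n^2}$ that uses $\poly(m)$ operations.
\end{theorem}

\begin{algorithm}[t]
\caption{Estimating Return Costs}\label{alg:est}
\begin{algorithmic}[1]
\Require A positive MDP and costs $w\ge0$;
\Ensure An estimate of $R_i(w)$ for every $i$;
\State Set $w^{(0)}=w$ and $\dist_0=0$;
\For{$k=1,\dots,n-1$}
\State Give each arc $(s,s')$ with $s\ne s'$ the length $\ell_k(s,s')=\min_{i:\,s_i=s} w^{(k-1)}_i/P_i(s')$;
\State Compute the shortest path distances $\dist_k$ by the Floyd--Warshall algorithm;
\State Set $w^{(k)}_i=w_i+\sum_{s}P_i(s)\dist_k(s,s_i)$ for all $i$;
\EndFor
\State Output $w^{(n-1)}$.
\end{algorithmic}
\end{algorithm}

Since $\log\kappa=O(n^2\log n)$, the two theorems combine to give the following bounds.

\begin{theorem}[Main Result -- DMDP]\label{thm:dmdp}
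There is a deterministic strongly polynomial algorithm that, given any MDP and any $\gamma\in[0,1)$, returns an optimal policy of the DMDP.
\end{theorem}

\begin{theorem}[Main Result -- AMDP]\label{thm:amdp}
There is a deterministic strongly polynomial algorithm that, given any MDP, returns a Blackwell optimal policy. In particular, this policy maximizes the average reward from every initial state.
\end{theorem}

\section{Analysis}

This section proves the four theorems from a sequence of lemmas. We explain the idea of each lemma here and prove it in Appendix~\ref{app}.

\paragraph{Additional Notation}
For $V\in\R^\cS$, write $P_iV=\sum_sP_i(s)V(s)$. Given $w\ge0$, we call $V$ a \emph{potential} if
\begin{equation}\label{eq:pot}
V(s_j)\le w_j+P_jV\qquad\text{for all } j\in[m].
\end{equation}
A state $x$ is \emph{above} $s$ if $V(x)>V(s)$.

\subsection{Reduction}

\begin{proof}[Proof Idea of Lemma~\ref{lem:test}]
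Gaussian elimination, with pivots chosen according to $d$, gives coordinates in which all data and all relevant solutions are bounded by $2^{O(n)}$. We can then round the data and call a weakly polynomial solver. See Appendix~\ref{app:red}.
\end{proof}

\begin{lemma}[Parametric search \cite{megiddo}]\label{lem:meg}
Suppose $\cF\ne\{0\}$ and a linear algorithm decides validity with at most $T$ operations. Then the maximum \eqref{eq:lp} can be computed with $O(T(T+m))$ operations.
\end{lemma}

\begin{proof}[Proof Idea]
Simulate the algorithm on $t\one-r$ for an unknown $t$ just below $\rho^*$. Each comparison is resolved by one ordinary run. See Appendix~\ref{app:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
After line 1 we have $u\ge0$. An update preserves this, because it happens only when $c\cdot f^i>2d_i\ge0$. So $w\ge0$ in every round. Also $d_j=w\cdot f^j\ge w_j$, so the calls to \textsc{Test} are legitimate.

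\emph{If the output is \textsc{Yes}, then $c$ is valid.}
Consider the last round and any flow $f$. The definition of $R_i$ gives $R_i(w)f_i\le w\cdot f$. Hence $d_if_i\le\kappa\,w\cdot f$ for every $i$, and
\[
d\cdot f\le m\kappa\,w\cdot f .
\]
All $m$ tests accepted, so Lemma~\ref{lem:test}(b) gives $c\cdot f\ge \frac{w_jf_j}{2m}-\eta\,d\cdot f$ for every $j$. Averaging over $j$,
\[
c\cdot f\ge\Big(\frac1{2m^2}-\eta m\kappa\Big)\,w\cdot f=0.
\]

\emph{If $c$ is valid, then the output is \textsc{Yes}.}
Line 1 does not output \textsc{No}. Fix $z^*\ge0$ with $z^*\equiv c$. Every flow satisfies
\begin{equation}\label{eq:upper}
z^*_jf_j\le z^*\cdot f=c\cdot f\qquad\text{for all }j,
\end{equation}
so $u\ge z^*$ at all times. Define
\[
J=\Big\{j\in[m]: z^*_j\ge \frac{u_j}{2m}\Big\}.
\]
The entries of $u$ never increase, so $J$ never loses an element. We show by induction that $J\subseteq K$ at the start of each round. This is clear for the first round, where $K=[m]$.

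Suppose a round is an update, made with the flow $f=f^i$. Since $w_j=u_j\ge z^*_j$ on $K$,
\[
\sum_{j\in K}z^*_jf_j\le w\cdot f=d_i<\frac{c\cdot f}{2}.
\]
But $z^*\cdot f=c\cdot f$, so some $j\notin K$ has $z^*_jf_j>(c\cdot f)/(2m)>0$. This $j$ was not in $J$ before the update. After the update, $u_j\le (c\cdot f)/f_j<2mz^*_j$, so $j\in J$. Thus $J$ grows strictly. The inclusion $J\subseteq K$ holds because $K$ is reset to $[m]$.

Suppose a round is a removal of $j$. The update condition failed, so \eqref{eq:upper} gives $z^*_i\le c\cdot f^i\le2d_i$ for all $i$. The test for $j$ rejected, so Lemma~\ref{lem:test}(a) forces $z^*_j<w_j/(2m)$. In particular $w_j>0$, so $j\in K$ and $w_j=u_j$. Hence $j\notin J$. Thus $K$ shrinks strictly and still contains $J$.

There are therefore at most $m$ updates, and at most $m$ consecutive removals. The number of rounds of these two kinds is at most $m+m(m+1)<(m+1)^2$. So some round outputs \textsc{Yes}.

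\emph{Complexity.}
Each round makes $m$ oracle calls and at most $m$ calls to \textsc{Test}, and $\log\frac1\eta=O(\log m+\log\kappa)$. This gives the first claim. If the oracle is linear, then the entries of the $f^i$ are coefficients, while $c,u,w,d$ are costs. Algorithm~\ref{alg:valid} is then a linear algorithm, and Lemma~\ref{lem:meg} gives the second claim.
\end{proof}

\subsection{Return cost oracle}

In this subsection the MDP is positive and $w\ge0$. We first express a return cost through a policy and a potential.

\begin{lemma}\label{lem:return}
For every $i$ there are a policy $\pi$ that uses $i$ and a potential $V$ such that
\[
R_i(w)=\frac{w\cdot f^\pi}{f^\pi_i}=w_i+P_iV-V(s_i).
\]
\end{lemma}

\begin{proof}[Proof Idea]
Let $V$ be the least expected cost of reaching $s_i$. See Appendix~\ref{app:oracle}.
\end{proof}

The next two lemmas show that the estimates of Algorithm~\ref{alg:est} are neither too small nor too large.

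\begin{lemma}\label{lem:diff}
Let $V$ be a potential and $0\le k\le n-1$. If at most $k$ states are above $s$, then $V(x)-V(s)\le\dist_k(x,s)$ for every state $x$.
\end{lemma}

\begin{proof}[Proof Idea]
Use induction on $k$. At a state above $s$, the induction hypothesis bounds all upward moves. Inequality \eqref{eq:pot} then bounds each downward move by $\ell_k$. See Appendix~\ref{app:oracle}.
\end{proof}

\begin{lemma}\label{lem:infl}
For every flow $f$ and $0\le k\le n-1$, it holds that $w^{(k)}\cdot f\le n^{2k}\,w\cdot f$.
\end{lemma}

\begin{proof}[Proof Idea]
A flow induces an ordinary circulation on the states, which is a sum of simple cycles. The way back from the head of an arc to its tail is paid for by the rest of its cycle. See Appendix~\ref{app:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Each round of Algorithm~\ref{alg:est} takes $O(mn+n^3)$ operations. Take $V$ from Lemma~\ref{lem:return}. At most $n-1$ states are above $s_i$, so Lemma~\ref{lem:diff} gives
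\[
R_i(w)=w_i+\sum_sP_i(s)\big(V(s)-V(s_i)\big)\le w_i+\sum_sP_i(s)\dist_{n-1}(s,s_i)=w^{(n-1)}_i.
\]
Now let $f$ attain the minimum that defines $R_i(w)$. Since $f_i=1$, Lemma~\ref{lem:infl} gives
\[
w^{(n-1)}_i\le w^{(n-1)}\cdot f\le n^{2(n-1)}R_i(w).
\]

To answer a query $(w,i)$, the oracle fixes the actions one state at a time. Deleting actions leaves the MDP positive. At $s_i$ it keeps only the pair $i$, which does not change $R_i(w)$ by Lemma~\ref{lem:return}. At each other state $s$ in turn, it tries every action as the only action of $s$ and runs Algorithm~\ref{alg:est}. It keeps the action with the smallest estimate of $R_i(w)$.

By Lemma~\ref{lem:return}, applied to the current MDP, one of these choices leaves the return cost unchanged. By the two bounds above, the selected choice increases it by a factor of at most $n^{2(n-1)}$. At the end a single policy $\pi$ remains, and all remaining flows are multiples of $f^\pi$. The oracle returns $f^\pi/f^\pi_i$, whose cost is at most $n^{2(n-1)^2}\le\kappa$ times the original return cost.

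Algorithm~\ref{alg:est} only adds costs, compares them, and multiplies them by the numbers $P_j(s)$ and $1/P_j(s)$. The vector $f^\pi$ is computed from $P$ by Gaussian elimination. So the oracle is linear.
\end{proof}

\subsection{Strongly polynomial bounds}

Theorems~\ref{thm:red} and~\ref{thm:oracle} compute the optimal gain of a positive MDP with $\poly(m)$ operations. To obtain a policy, go through the states in turn. At each state, keep a single action for which the optimal gain is unchanged. Such an action exists because some policy attains the optimal gain. This takes at most $m+1$ gain computations. We call the whole procedure \textsc{Solve}.

It remains to control the numbers that \textsc{Solve} produces. The \emph{size} of a nonzero integer polynomial is the larger of its degree and the base-two logarithm of the sum of its absolute coefficients. The zero polynomial has size $0$.

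\begin{lemma}\label{lem:size}
Every number computed by \textsc{Solve} is a quotient of two integer polynomials of size $\poly(m)$ in the entries of $P$ and $r$, with a denominator that is nonzero at the input. These polynomials depend only on the numbers of states and actions and on the outcomes of the earlier comparisons.
\end{lemma}

\begin{proof}[Proof Idea]
Coefficients are always computed afresh from $P$. In a linear algorithm, sizes then grow only additively. See Appendix~\ref{app:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmdp}]
We use the standard restart construction. Define a positive MDP with the same rewards and with transitions
\[
P'_i(s)=\gamma P_i(s)+\frac{1-\gamma}{n}.
\]
The stationary distribution $\nu$ of $P'_\pi$ satisfies $\nu^{\mathrm T}(I-\gamma P_\pi)=\frac{1-\gamma}{n}\one^{\mathrm T}$. So the gain of $\pi$ in the new MDP is
\[
\nu\cdot r_\pi=\frac{1-\gamma}{n}\sum_sV^\pi_\gamma(s).
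\]
We have $V^\pi_\gamma\le V^*_\gamma$ for all $\pi$, with equality for some $\pi$. Hence the policy returned by \textsc{Solve} on $(P',r)$ satisfies $V^\pi_\gamma=V^*_\gamma$.

The number of operations is $\poly(m)$. An integer polynomial of size $\sigma\ge1$, evaluated at rationals of total bit length $L'$, has bit length $O(\sigma L')$. The input $(P',r)$ has bit length $\poly(m,L)$, so Lemma~\ref{lem:size} gives the required bound on all numbers.
\end{proof}

The reduction of \cite{www} takes $1-\gamma$ of order $\varepsilon/H$. Since the discount factor no longer affects the operation count, we can take $1-\gamma$ infinitesimal.

\begin{proof}[Proof of Theorem~\ref{thm:amdp}]
Run the algorithm of Theorem~\ref{thm:dmdp} with $\gamma=1-\lambda$, where $\lambda$ is an indeterminate. Every number is now a rational function of $\lambda$. A nonzero rational function has a constant sign for all sufficiently small $\lambda>0$, namely the product of the signs of the lowest nonzero coefficients of its numerator and denominator. We use this sign to resolve comparisons.

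Every finite prefix of this symbolic run agrees with the actual run for all sufficiently small $\lambda>0$. So the symbolic run ends after $\poly(m)$ steps, and its output is optimal for all sufficiently small $\lambda>0$. That is, the output is Blackwell optimal.

We now bound the cost of a symbolic step. By Lemma~\ref{lem:size}, each function that occurs has a representation $p(\lambda)/q(\lambda)$ of degree $\poly(m)$. For rational input, its coefficients have bit length $\poly(m,L)$. We store each function in lowest terms, with a monic denominator.

Given any representation $p/q$, the stored pair $(\tilde p,\tilde q)$ is the unique solution of $p\tilde q=q\tilde p$ with $\tilde q$ monic of least degree. For each candidate degree this is a linear system in the coefficients. So the stored pair can be found by Gaussian elimination with $\poly(m)$ operations. Cramer's rule, applied to the representation from Lemma~\ref{lem:size}, shows that it has bit length $\poly(m,L)$. A symbolic step combines two stored pairs and reduces the result, so it is strongly polynomial.
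\end{proof}

\section{Relationship with the Parameters $H$, $D$ and $t_{mix}$}

Wang, Wang and Yang \cite{www} compare these three parameters by magnitude. Here we compare the cost of computing them. Recall that $D=\max_{s\ne s'}\min_\pi\E^\pi_s[\tau_{s'}]$, where $\tau_{s'}$ is the hitting time of $s'$, and that $t_{mix}$ is the largest mixing time of a policy.

\subsection{$H$ and $D$ are computable in strongly polynomial time}

\begin{corollary}
Each of the following can be computed in strongly polynomial time:
\begin{enumerate}
\item[(a)] the optimal gain, the optimal bias $h^*$ and its span $H$;
\item[(b)] a policy maximizing the expected total reward, when the rewards are all nonnegative or all nonpositive;
\item[(c)] the largest and the smallest probability of reaching a given set of states, and the diameter $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\pi$ be the policy from Theorem~\ref{thm:amdp}. Its gain and bias are the components $\rho$ and $h$ of any solution of
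\[
(I-P_\pi)\rho=0,\qquad \rho+(I-P_\pi)h=r_\pi,\qquad h+(I-P_\pi)y=0
\]
\cite[Sec.~8.2]{puterman}. This proves (a).

For (b), the discounted value of every policy, including a history-dependent one, tends to its expected total reward as $\gamma\uparrow1$, by monotone convergence. So a Blackwell optimal policy maximizes the total reward.

For (c), make the target states absorbing with reward zero. For reachability, reward every other pair with plus or minus its probability of entering the target. For hitting times, reward every other pair with $-1$. Apply (b), and evaluate the resulting Markov chain by a graph search and a linear system. To obtain $D$, repeat this for each target state.
\end{proof}

\subsection{$t_{mix}$ is hard to compute}

Tsitsiklis \cite{tsitsiklis} proved that it is NP-hard to decide whether every policy has a single recurrent class. Replacing $P_i$ by $(P_i+e_{s_i})/2$ preserves the recurrent classes and makes them aperiodic. After this change, the condition is equivalent to $t_{mix}<\infty$. So the parameter defined by the worst policy is NP-hard to compute, while the two defined by optimal policies are strongly polynomial.

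\section{Conclusion}

We have shown that discounted and average reward MDPs can be solved exactly in strongly polynomial time. The time scales that govern the sample complexity of learning therefore need not appear in the arithmetic complexity of planning.

Several questions remain. Our exponent is large, because we fix actions one at a time and use parametric search, and it would be valuable to lower it. Our algorithm is not a pivoting method, so it leaves open whether MDPs have a strongly polynomial pivot rule. Finally, Theorem~\ref{thm:red} holds for every matrix, and it is natural to ask which other linear programs have a linear oracle with $\log\kappa=\poly(m)$.

\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Lemmas for the reduction}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Choosing a basis.}
Run Gaussian elimination on the rows of $B$ as follows. At step $k$, take a nonzero row $g$ that has not been used. Let $p_k$ minimize $d_i/|g_i|$ over the $i$ with $g_i\ne0$, and set $g^k=g/g_{p_k}$. Subtract multiples of $g^k$ from the other unused rows so that they vanish at $p_k$.

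After $q=\operatorname{rank}B$ steps we have a basis $g^1,\dots,g^q$ of the row space, with
\begin{equation}\label{eq:basis}
g^k_{p_k}=1,\qquad g^k_{p_j}=0\ \text{ for } j<k,\qquad d_{p_k}|g^k_i|\le d_i\ \text{ for all } i.
\end{equation}
Starting from $\bar c=c$, replace $\bar c$ by $\bar c-\bar c_{p_k}g^k$ for $k=1,\dots,q$. The result satisfies $\bar c\equiv c$ and vanishes at $p_1,\dots,p_q$. Define
\[
Y=\{y\in\R^q:|y_k|\le2^k\text{ for all }k\},\qquad z(y)=\bar c+\sum_{k=1}^q y_k\,d_{p_k}\,g^k.
\]

We claim that every $z\equiv c$ with $0\le z\le2d$ equals $z(y)$ for some $y\in Y$. Write $z=\bar c+\sum_k\alpha_kg^k$. By \eqref{eq:basis}, $z_{p_k}=\alpha_k+\sum_{j<k}\alpha_jg^j_{p_k}$. If $|\alpha_j|\le2^jd_{p_j}$ for all $j<k$, then
\[
|\alpha_k|\le2d_{p_k}+\sum_{j<k}2^jd_{p_j}|g^j_{p_k}|\le\Big(2+\sum_{j=1}^{k-1}2^j\Big)d_{p_k}=2^kd_{p_k}.
\]
The claim follows by induction, taking $y_k=0$ when $d_{p_k}=0$. If such a $z$ exists, we also obtain
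\begin{equation}\label{eq:center}
|\bar c_i|\le2d_i+\sum_{k=1}^q2^kd_i=2^{q+1}d_i\qquad\text{for all } i.
\end{equation}

\emph{The test.}
Reject if \eqref{eq:center} fails. Otherwise, each $i$ with $d_i=0$ has $z_i(y)=0=b_i$ for all $y$, by \eqref{eq:basis} and \eqref{eq:center}. For each $i$ with $d_i>0$,
\[
\frac{z_i(y)-b_i}{d_i}=\beta_i+\sum_kG_{ik}y_k,\qquad\text{where}\quad \beta_i=\frac{\bar c_i-b_i}{d_i},\quad G_{ik}=\frac{d_{p_k}g^k_i}{d_i}.
\]
Here $|\beta_i|\le2^{q+2}$ and $|G_{ik}|\le1$.

By bisection, find dyadic rationals $\tilde\beta_i$ and $\tilde G_{ik}$ within $\xi=\eta2^{-q-2}$ of these numbers. Each takes $O(n+\log\frac1\eta)$ steps and has that many bits. The quotients themselves are never formed: a bisection step compares the numerator with a dyadic multiple of $d_i$. Accept if and only if the system
\begin{equation}\label{eq:rounded}
y\in Y,\qquad \tilde\beta_i+\sum_k\tilde G_{ik}y_k\ge-\frac\eta2\quad\text{for all } i\text{ with } d_i>0
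\end{equation}
is feasible.

\emph{Correctness.}
For $y\in Y$, rounding changes each left-hand side by at most $\xi(1+\sum_k2^k)\le\eta/2$. Under the hypothesis of (a), condition \eqref{eq:center} holds and some $y\in Y$ has $z(y)\ge b$. This $y$ satisfies \eqref{eq:rounded}, so the test accepts. Conversely, a solution $y$ of \eqref{eq:rounded} gives $z(y)\equiv c$ with $z(y)\ge b-\eta d$. This proves (b).

\emph{Complexity and linearity.}
System \eqref{eq:rounded} has bit length $\poly(m,\log\frac1\eta)$, so it can be decided with $\poly(m,\log\frac1\eta)$ operations. Its entries are constants selected by the outcomes of comparisons, so they are coefficients. So are the entries of the $g^k$. The entries of $c,b,d,\bar c$ are only added, compared, and multiplied by coefficients. Hence the algorithm is linear.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meg}]
Simulate the decision algorithm on $c=t\one-r$ with $t$ unspecified. Store each cost as an affine function $\alpha+\beta t$. Maintain numbers $t^-<\rho^*\le t^+$, initially $-\infty$ and $+\infty$, such that all $t\in(t^-,t^+)$ follow the simulated path so far.

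Suppose the algorithm compares $\alpha+\beta t$ with zero. If $\beta=0$, or if the root $\tau=-\alpha/\beta$ lies outside $(t^-,t^+)$, then the sign is constant on this interval. Otherwise, run the decision algorithm on $\tau\one-r$. If the answer is \textsc{Yes}, then $\rho^*\le\tau$ and we set $t^+=\tau$. If it is \textsc{No}, then $\tau<\rho^*$ and we set $t^-=\tau$. The sign is now constant on $(t^-,t^+)$, and the simulation continues with that sign.

The interval is never empty, so the simulated path is that of an actual run and has at most $T$ steps. Each step costs $O(T+m)$ operations.

At the end, all $t\in(t^-,t^+)$ receive the same answer. This answer is \textsc{No}, since the interval contains numbers below $\rho^*$. The answer at $t=\rho^*$ is \textsc{Yes}, so $\rho^*$ is not in the interval. Hence $\rho^*=t^+$.
\end{proof}

\subsection{Lemmas for the return cost oracle}\label{app:oracle}

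\begin{proof}[Proof of Lemma~\ref{lem:return}]
Consider the equations
\[
V(s_i)=0,\qquad V(s)=\min_{j:\,s_j=s}\{w_j+P_jV\}\quad\text{for } s\ne s_i.
\]
Since $P_j(s_i)>0$ for all $j$, the right-hand sides define a contraction in the maximum norm on the nonnegative vectors that vanish at $s_i$. So there is a solution $V\ge0$.

Put $z_j=w_j+P_jV-V(s_j)$. Then $z=w-B^{\mathrm T}V\equiv w$. For $s_j\ne s_i$ we have $z_j\ge0$ by the equations. For $s_j=s_i$ we have $z_j=w_j+P_jV\ge0$. So $V$ is a potential, and every flow satisfies $w\cdot f=z\cdot f\ge z_if_i$.

Let $\pi$ use $i$ at $s_i$ and a minimizing pair at every other state. Then $z$ vanishes on all pairs of $\pi$ other than $i$, so $w\cdot f^\pi=z_if^\pi_i$. Since $f^\pi_i>0$, we obtain $R_i(w)=z_i=(w\cdot f^\pi)/f^\pi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
All lengths and distances in Algorithm~\ref{alg:est} are nonnegative. Since $\dist_0=0$, the formula
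\[
w^{(k)}_j=w_j+\sum_vP_j(v)\dist_k(v,s_j)
\]
also holds for $k=0$. We use induction on $k$. If $k=0$, no state is above $s$, so $V(x)-V(s)\le0$.

Let $k\ge1$, and let $y$ be a state above $s$. At most $k-1$ states are above $y$, so the induction hypothesis gives
\begin{equation}\label{eq:nonneg}
V(y)-V(v)+\dist_{k-1}(v,y)\ge0\qquad\text{for all } v\in\cS.
\end{equation}
For any pair $j$ with $s_j=y$, inequality \eqref{eq:pot} gives
\[
\sum_vP_j(v)\big[V(y)-V(v)+\dist_{k-1}(v,y)\big]\le w_j+\sum_vP_j(v)\dist_{k-1}(v,y)=w^{(k-1)}_j.
\]
By \eqref{eq:nonneg}, all terms on the left are nonnegative, so each is at most $w^{(k-1)}_j$. In particular, $P_j(v)(V(y)-V(v))\le w^{(k-1)}_j$. Dividing by $P_j(v)$ and minimizing over $j$,
\begin{equation}\label{eq:edge}
V(y)-V(v)\le\ell_k(y,v)\qquad\text{for all } y\text{ above } s\text{ and all } v\ne y.
\end{equation}

If $x$ is not above $s$, the claim is trivial. Otherwise, follow a shortest path from $x$ to $s$ until the first state $x'$ that is not above $s$. Inequality \eqref{eq:edge} applies to every arc of this initial segment. Summing over these arcs,
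\[
V(x)-V(s)\le V(x)-V(x')\le\dist_k(x,s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
The case $k=0$ is trivial, so let $k\ge1$. Define $F(s,s')=\sum_{j:\,s_j=s}f_jP_j(s')$. The equation $Bf=0$ says that $\sum_{s'}F(s,s')=\sum_{s'}F(s',s)$ for every $s$. This remains true when loops are dropped. So on the arcs with $s\ne s'$, the vector $F$ is a nonnegative combination of simple directed cycles.

Let $C$ be such a cycle, and let $\ell_k(C)$ be its length. For each arc $(s,s')$ of $C$, the other arcs form a path from $s'$ to $s$. Hence
\[
\sum_{(s,s')\in C}\dist_k(s',s)\le(|C|-1)\,\ell_k(C)\le(n-1)\,\ell_k(C).
\]
Summing over the cycles with their weights,
\[
(w^{(k)}-w)\cdot f=\sum_{s\ne s'}F(s,s')\dist_k(s',s)\le(n-1)\sum_{s\ne s'}F(s,s')\,\ell_k(s,s').
\]
The definition of $\ell_k$ gives $P_j(s')\,\ell_k(s_j,s')\le w^{(k-1)}_j$ for $s'\ne s_j$. Therefore
\[
\sum_{s\ne s'}F(s,s')\,\ell_k(s,s')=\sum_jf_j\sum_{s'\ne s_j}P_j(s')\,\ell_k(s_j,s')\le(n-1)\,w^{(k-1)}\cdot f.
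\]
Since $w\le w^{(k-1)}$, we conclude that
\[
w^{(k)}\cdot f\le\big(1+(n-1)^2\big)\,w^{(k-1)}\cdot f\le n^2\,w^{(k-1)}\cdot f,
\]
and the lemma follows by induction.
\end{proof}

\subsection{Lemma for the strongly polynomial bounds}\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Fix the outcomes of the comparisons, and call a number \emph{short} if it has a representation of the stated form. The size of a product of two polynomials is at most the sum of their sizes. The size of a sum is at most the larger size plus one. So a bounded number of operations on short numbers gives a short number.

\emph{Coefficients.}
The coefficients used by \textsc{Solve} are of three kinds.
\begin{enumerate}
\item Rational constants with $\poly(m)$ bits. These include $\eta$, the bisection points, and all numbers used to decide \eqref{eq:rounded}.
\item The entries of $P$ and $B$, and the reciprocals of the entries of $P$.
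\item The entries arising in the Gaussian eliminations for $f^\pi$ and $g^1,\dots,g^q$, and numbers obtained from them by a bounded number of operations.
\end{enumerate}
Each elimination starts from constants and entries of $B$, never from the output of another elimination. Its entries are quotients of minors, and these minors have size $O(n\log(n+1))$. So all coefficients are short.

\emph{Costs.}
Consider $\poly(m)$ steps of a linear algorithm with short inputs and short coefficients. Write all costs over a common denominator, initially the product of the denominators of the inputs. An addition increases the largest size by at most one. A multiplication by a coefficient $p/q$ multiplies the denominator and the old numerators by $q$, and forms one new numerator using $p$. So it increases the largest size by at most the larger of the sizes of $p$ and $q$. After $\poly(m)$ steps, all costs are still short.

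\emph{Parametric search.}
In the simulation of Lemma~\ref{lem:meg}, the numbers $\alpha$ and $\beta$ arise by applying such steps to the inputs $-r$ and $\one$. They do not involve $t^-$ or $t^+$, so they are short, and so is each root $\tau=-\alpha/\beta$. Each auxiliary run has the short input $\tau\one-r$, so its numbers are short too. It returns only one bit to the simulation.

Finally, successive gain computations in \textsc{Solve} use the original data with some actions deleted. So sizes do not accumulate from one computation to the next.
\end{proof}

\end{document}
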